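\documentclass[a4paper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sm}{(\mathbb S^1)^m}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sys}{sys}
\title{Unwrapping Higher Dimensional Cyclic Data: A Sharp $\sqrt{\log m}$ Bound for the Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\textbf{Abstract.}
In this paper we determine how much total variation (TV) has to be added when an arbitrary image with $m$ cyclic channels is unwrapped, i.e., lifted from $\Sm$ to $\R^m$. For the Euclidean coupling of the channels, the classical channel-wise argument gives a factor $2\sqrt m$. We show that the optimal factor has order $\sqrt{\log m}$, on grids and for BV maps on cubes, in every fixed dimension $d\ge2$. On the class of planar graphs we find the optimal factor, up to absolute constants, for every symmetric coupling norm, and we attain it by a polynomial time algorithm. We apply these results to compare second order TV-type inpainting and denoising models with their convex liftings, for arbitrary data and positive first order weights. We also obtain a constant factor approximation for uniform buy-at-bulk network design with unit demands in planar graphs.
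\end{abstract}

\section{Introduction}

Total variation regularization~\cite{ROF} has been carried over from real-valued images to cyclic data~\cite{CS,BLSW} and to general manifolds~\cite{WDS}. Bergmann and Weinmann~\cite{BW} introduced first and second order models for data in $\Sm\times\R^n$. Their differences couple all channels through the Euclidean norm. The number $m$ need not be small: they treat a phase-valued film by using its frames as channels.

These models are not convex, and their analysis in~\cite[Section~3.4]{BW} rests on unwrapping. If neighboring data items are close and the parameters are small, the problem can be lifted to $\R^{m+n}$, where it is convex and has the same minimum. Data containing a vortex do not admit such an exact lifting. Every unwrapping then has artificial jumps, the branch cuts of radar interferometry~\cite{GZW,Cos}. This raises the question of how much is lost by lifting \emph{arbitrary} data, and of how the loss depends on the number of coupled channels.

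For one channel the answer is classical. Circle-valued BV maps have BV liftings~\cite{GMS}, and D\'avila and Ignat~\cite{DI} obtained the optimal factor $2$ by cutting the circle at a random point. Canevari and Orlandi~\cite{CO} proved a lifting theorem for closed manifolds, with a constant that depends on the manifold. Canevari and Le~\cite{CL} studied torus-valued maps and related their liftings to Plateau's problem with coefficients in $\Z^m$. Applying~\cite{DI} to each channel gives the factor $2\sqrt m$ for the Euclidean coupling. We are not aware of an earlier bound of smaller order.

The difficulty is that the coupling rewards coincidence. Cutting $s$ channels along one common curve costs $\sqrt s$ per unit length, whereas cutting them along disjoint curves costs $s$. A good unwrapping has to bundle the cuts of channels whose vortices are in different places.

\paragraph{Contributions.}
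Let $\Lambda_d(m,N)$ be the smallest number such that every image $x\colon\{1,\dots,N\}^d\to\Sm$ has a lifting $y$ with $\TV(y)\le\Lambda_d(m,N)\TV(x)$, for the Euclidean coupling. Our main result, Theorem~\ref{thm:main}, states that for all $d,N\ge2$ and $m\ge1$
\[
c\sqrt{\log(1+\min\{m,N\})}\le\Lambda_d(m,N)\le C_d\sqrt{\log(1+\min\{m,N\})}.
\]
The upper bound comes from an estimate whose constant does not depend on $m$ at all. For every symmetric coupling norm, the variation of a suitable lifting is bounded by the variation of the data in the associated Lorentz functional (Theorem~\ref{thm:lorentz}). On the class of planar graphs this gives the optimal factor for every symmetric norm, up to absolute constants (Theorem~\ref{thm:planar}). For $d\ge3$ we need a partition theorem for grid functions with values in an arbitrary metric space (Theorem~\ref{thm:grid}), which may be of independent interest.

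We give four applications. (i) For fixed parameters with positive horizontal and vertical first order weights, the minimum of the models of~\cite{BW} is within a factor $O(\sqrt{\log m})$ of the minimum of their best convex lifting. This holds for all data, and the order is sharp. (ii) The optimal lifting constant for $\Sm$-valued BV maps on a cube of fixed dimension $d\ge2$ has order $\sqrt{\log m}$. (iii) Uniform buy-at-bulk network design with unit demands between arbitrary terminal pairs has a constant factor approximation in planar graphs. (iv) For images with values in a closed manifold, the lifting constant is at most logarithmic in the ratio of diameter and systole.

Several ingredients are known. We use the planar decomposition theorem of Klein, Plotkin and Rao~\cite{KPR}, region growing~\cite{GVY}, telescoping over partitions as in tree embeddings~\cite{Bar}, and the random cut of~\cite{DI}. The choice of scales in Lemma~\ref{lem:scales} is a standard device in interpolation theory~\cite{BK} and in network design~\cite{GMM}. The new idea is to use a different metric on the torus at each level, chosen to control \emph{how many} channels can move far within one part of the partition.

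\paragraph{Outline of the paper.}
In Section~\ref{sec:setting} we introduce the lifting problem and the coupling norms. In Section~\ref{sec:alg} we construct the partitions, derive the unwrapping algorithm, analyze it and prove matching lower bounds. The applications are the topic of Section~\ref{sec:appl}.

\section{Liftings and total variation for higher dimensional cyclic data}\label{sec:setting}

We first fix the notation. We write $\mathbb S^1=\R/\Z$; the period $2\pi$ is obtained by rescaling. For $a,b\in\Sm$ we let $\delta(a,b)\in[0,\frac12]^m$ be the vector of channel-wise arc length distances. The Euclidean norm of a vector and the cardinality of a set are both denoted by $|\cdot|$. The letters $c,C$ stand for positive absolute constants, and $c_d,C_d$ for positive constants depending only on $d$. Their values may change from line to line.

\subsection{The lifting problem}

Let $G=(V,E)$ be a finite graph with edge weights $c_e\ge0$. Multiple edges and loops are allowed. A \emph{grid} is a box $\prod_{i=1}^d\{1,\dots,N_i\}$ with its nearest neighbor edges and unit weights. A norm $\|\cdot\|$ on $\R^m$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the moduli of the coordinates. Hence $\|\delta(\cdot,\cdot)\|$ is a metric on $\Sm$.

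For $x\colon V\to\Sm$, $y\colon V\to\R^m$ and an edge $e=pq$, we put $\delta_e=\delta(x_p,x_q)$ and
\[
\TV(x)=\sum_{e\in E}c_e\|\delta_e\|,\qquad \TV(y)=\sum_{e=pq\in E}c_e\|y_p-y_q\|.
\]
We call $y$ a \emph{lifting} of $x$ if $x=y \bmod \Z^m$. Every lifting satisfies $\TV(y)\ge\TV(x)$. The \emph{lifting constant} $\Lambda(G,\|\cdot\|)$ is the smallest $\Lambda$ such that every $x$ has a lifting with $\TV(y)\le\Lambda\TV(x)$. Linear space components need no lifting, so we omit them until Subsection~\ref{sub:models}.

\subsection{Coupling norms}

The \emph{fundamental function} $\phi\colon\{0,\dots,m\}\to[0,\infty)$ of a symmetric norm assigns to $s$ the norm of a vector with $s$ entries $1$ and all other entries $0$. It is nondecreasing. Summing over the $s$-element subsets of a set with $s+1$ elements shows that $\phi(s)/s$ is nonincreasing. Consequently,
\begin{equation}\label{eq:quasi}
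\phi(r)\le\phi(s)\,(1+r/s)\qquad(0\le r\le m,\ 1\le s\le m).
\end{equation}
Let $v_1^*\ge\dots\ge v_m^*$ be the ordered moduli of the entries of $v\in\R^m$. We use the symmetric norms $\sigma_s(v)=v_1^*+\dots+v_s^*$ and note that $\sigma_s(v)/s$ is nonincreasing in $s$. The \emph{Lorentz functional} is
\begin{equation}\label{eq:lorentz}
[v]_\phi=\sum_{i=1}^m\bigl(\phi(i)-\phi(i-1)\bigr)v_i^*=\int_0^\infty\phi\bigl(|\{i:|v_i|>t\}|\bigr)\,dt .
\end{equation}
The triangle inequality gives $\|v\|\le[v]_\phi$. For any concave nondecreasing $\phi$ with $\phi(0)=0<\phi(1)$, the functional $[\cdot]_\phi$ is a nonnegative combination of the $\sigma_s$. It is then itself a symmetric norm with fundamental function $\phi$.

For the Euclidean norm we have $\phi(s)=\sqrt s$ and $\phi(i)-\phi(i-1)\le i^{-1/2}$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:euclid}
[v]_\phi\le\sqrt{1+\log m}\;|v| .
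\end{equation}

\section{An algorithm for unwrapping higher dimensional cyclic data}\label{sec:alg}

Our algorithm passes from a constant image to the given one through a sequence of piecewise constant approximations. We provide the required partitions in Subsection~\ref{sub:part} and state the algorithm in Subsection~\ref{sub:algo}. We analyze it in Subsection~\ref{sub:analysis} and show the optimality of the resulting bounds in Subsection~\ref{sub:lower}.

\subsection{Partitions with small oscillation}\label{sub:part}

An edge is \emph{cut} by a partition of $V$ if its endpoints lie in different parts. Let $\kappa\ge1$. We call $G$ \emph{$\kappa$-divisible} if, for every map $x$ from $V$ into a space with a metric $\rho$, there is a partition of $V$ such that $\diam x(A)\le1$ for every part $A$ and
\[
\sum_{e\text{ cut}}c_e\le\kappa\sum_{e=pq\in E}c_e\,\rho(x_p,x_q).
\]
The point is that $\kappa$ does not depend on the target space. For planar graphs we can use the following known result.

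\begin{theorem}[\cite{KPR}, see also \cite{FT}]\label{thm:kpr}
There is an absolute constant $\kappa_0\ge1$ with the following property. Given a planar graph with weights $c_e\ge0$ and lengths $\omega_e\ge0$, one can compute in polynomial time a partition such that any two vertices of one part have shortest path distance at most $1$ in the graph, and the cut edges have total weight at most $\kappa_0\sum_ec_e\omega_e$.
\end{theorem}

Taking $\omega_{pq}=\rho(x_p,x_q)$ shows that planar graphs are $\kappa_0$-divisible. Grids of dimension $d\ge3$ contain arbitrarily large complete minors, so the method of~\cite{KPR} does not apply to them. We treat them by removing one part at a time.

Let $R\subset\Z^d$ be finite, and let $x$ map $R$ into a metric space. For $A\subset S\subset R$, let $b_S(A)$ be the number of lattice edges between $A$ and $S\setminus A$. Writing $q\sim p$ for lattice neighbors, we define the additive set function
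\[
\mu_R(A)=\sum_{p\in A}\Bigl(|\{q\sim p:q\notin R\}|+\sum_{q\sim p,\ q\in R}\rho(x_p,x_q)\Bigr).
\]

\begin{lemma}\label{lem:carve}
There is $D\ge1$, depending only on $d$, such that every nonempty $R$ as above contains a nonempty set $A$ with $\diam x(A)\le D$ and $b_R(A)\le\frac12\mu_R(A)$.
\end{lemma}

\begin{proof}
We write $\mu=\mu_R$. A \emph{cube of side $\ell$} is a translate $Q\subset\Z^d$ of $\{1,\dots,\ell\}^d$. We call it \emph{heavy} if $\mu(R\cap Q)\ge16d\,\ell^{d-1}$. If a cube of side $1$ is heavy, it can serve as $A$. So we assume that $\mu(\{p\})<16d$ for all $p\in R$.

\emph{Step 1: a subset with controlled growth.}
If there is no heavy cube, let $R_0=R$. Otherwise let $R_0=R\cap Q_0$, where $Q_0$ is a heavy cube of smallest side $\ell_0\ge2$. Exactly $2d\ell_0^{d-1}$ edges leave $Q_0$. In both cases $R_0$ is therefore nonempty and $F(R_0)\le0$, where
\[
F(A)=b_R(A)-\tfrac18\mu(A).
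\]
Moreover, $Q_0$ is covered by $2^d$ smaller cubes, and cubes smaller than $Q_0$ are not heavy. In both cases it follows that
\begin{equation}\label{eq:growth}
\mu(R_0\cap Q)\le2^{d+4}d\,\ell^{d-1}\quad\text{for every cube $Q$ of any side $\ell$.}
\end{equation}
Let $S\subset R_0$ be minimal with respect to inclusion among the nonempty sets with $F(S)\le0$. For nonempty $A\subset S$ we have $F(S\setminus A)\ge0$ and $F(A)+F(S\setminus A)=F(S)+2b_S(A)$. Hence
\[
b_R(A)\le\tfrac18\mu(A)+2b_S(A).
\]
Put $\psi(A)=\mu(A)+b_R(A)$. It suffices to find a nonempty $A\subset S$ with
\begin{equation}\label{eq:goal}
\diam x(A)\le D\quad\text{and}\quad b_S(A)\le\tfrac18\psi(A).
\end{equation}
Indeed, then $b_R(A)\le\frac38\mu(A)+\frac14b_R(A)$, which is the assertion.

\emph{Step 2: a scale and a center.}
The number $\psi(A)$ is at least the number of lattice edges leaving $A$, so it is positive for $A\ne\emptyset$. Let
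\[
r=\max_{\emptyset\ne A\subset S}|A|/\psi(A),
\]
and let $S_0$ attain the maximum. Singletons show that $r\ge1/(18d)$. We give a lattice edge $pq$ the length $\rho(x_p,x_q)$ if both endpoints lie in $S_0$, the length $1$ if exactly one does, and the length $0$ otherwise. The sum of all lengths is at most $\psi(S_0)=|S_0|/r$.

Let $h=\lceil r/(2d)\rceil$. For each $v\in\{0,\dots,h-1\}^d$ we fix a lattice path $\gamma_v$ from $0$ to $v$ with at most $d(h-1)\le r/2$ edges. The translates of one edge are distinct. So for each $v$, the paths $p+\gamma_v$, $p\in S_0$, have total length at most $|S_0|/2$. Thus there is $p_0\in S_0$ for which the $h^d$ paths $p_0+\gamma_v$ have average length at most $\frac12$. At least half of them have length less than $1$. These paths stay in $S_0$, and their endpoints $q$ satisfy $\rho(x_{p_0},x_q)<1$ and $\|q-p_0\|_1\le r/2$. With
\[
g(q)=\rho(x_{p_0},x_q)+\|q-p_0\|_1/r,\qquad A_t=\{q\in S:g(q)\le t\},
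\]
we obtain $|A_2|\ge\frac12(r/(2d))^d$.

\emph{Step 3: region growing.}
The function $\Phi(t)=\mu(A_t)+2d|A_t|/r$ is nondecreasing. By the definition of $r$ it satisfies $\Phi(t)\le(2d+1)\psi(A_t)$. The set $A_t$ lies in a cube of side at most $2tr+1\le(2t+18d)r$. Step~2 and~\eqref{eq:growth} therefore give
\begin{equation}\label{eq:poly}
\Phi(2)\ge c_d\,r^{d-1},\qquad \Phi(t)\le C_d\,t^d\,r^{d-1}\quad(t\ge2).
\end{equation}
An edge $pq$ in $S$ with $g(p)\le g(q)$ is counted in $b_S(A_{t'})$ precisely if $g(p)\le t'<g(q)$. This interval has length at most $\rho(x_p,x_q)+1/r$. With $T=16(2d+1)$ it follows that
\[
\int_t^{t+T}b_S(A_{t'})\,dt'\le\Phi(t+T).
\]
Suppose that $b_S(A_t)>\frac18\psi(A_t)$ for all $t\in[2,2+kT]$. Then $b_S(A_t)\ge2\Phi(t)/T$ on this interval. The last display gives $\Phi(t+T)\ge2\Phi(t)$ for $2\le t\le2+(k-1)T$, and hence $\Phi(2+kT)\ge2^k\Phi(2)$. This contradicts~\eqref{eq:poly} for some $k$ depending only on $d$. So some $A_t$ with $2\le t\le2+kT$ satisfies~\eqref{eq:goal} with $D=2(2+kT)$.
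\end{proof}

\begin{theorem}\label{thm:grid}
Every $d$-dimensional grid is $\kappa_d$-divisible, where $\kappa_d$ depends only on $d$.
\end{theorem}

\begin{proof}
For the set $A$ of Lemma~\ref{lem:carve} we have
\[
\mu_{R\setminus A}(R\setminus A)\le\mu_R(R)-\mu_R(A)+b_R(A)\le\mu_R(R)-b_R(A).
\]
By induction on $|R|$, every finite $R$ thus has a partition with at most $\mu_R(R)$ cut edges whose parts satisfy $\diam x(A)\le D$.

Now let $x$ be defined on a grid $(V,E)$, and let $P$ be the number of lattice edges leaving $V$. We extend $x$ by successive reflections to a box $R$ consisting of $k^d$ mirror copies of $V$. Edges between different copies join equal values. We apply the preceding paragraph with the metric $D\rho$. This gives a partition of $R$ into parts with $\diam x(A)\le1$ with respect to $\rho$, and with at most $k^{d-1}P+2Dk^d\sum_{pq\in E}\rho(x_p,x_q)$ cut edges. Its restriction to a suitable copy has at most $P/k+2D\sum_{pq\in E}\rho(x_p,x_q)$ cut edges. Since $V$ has only finitely many partitions, letting $k\to\infty$ proves the claim with $\kappa_d=2D$.
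\end{proof}

\subsection{The unwrapping algorithm}\label{sub:algo}

We fix a symmetric norm with fundamental function $\phi$. The next lemma provides the metrics used at the different levels. Roughly speaking, fewer than $s_l$ channels will move far within a part at level $l$, and about $r_l$ channels will jump across its boundary. For the Euclidean norm one may think of $s_l=4^l$, $r_l=4s_l$ and $\nu_l=\sigma_{s_l}/s_l$.

\begin{lemma}\label{lem:scales}
There are integers $1=s_0\le\dots\le s_L=m$ with $1\le L\le1+\log_2m$ and, for $0\le l<L$, integers $r_l\in\{s_l,s_{l+1}\}$ and symmetric norms $\nu_l$ such that, for all $v\in\R^m$ and $l<L$,
\begin{gather}
\sigma_{s_l}(v)\le s_l\,\nu_l(v),\qquad \sigma_{s_{l+1}}(v)\le r_l\,\nu_l(v),\label{eq:s1}\\
\sum_{k=0}^{l}\phi(r_k)\le8\phi(r_l),\label{eq:s2}\\
\sum_{k=0}^{L-1}\phi(r_k)\,\nu_k(v)\le40\,[v]_\phi.\label{eq:s3}
\end{gather}
\end{lemma}

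\begin{proof}
Starting from $s_0=1$, let $s_{l+1}$ be the smallest integer $s\in(s_l,m]$ with
\begin{equation}\label{eq:rule}
\phi(s)\ge2\phi(s_l)\quad\text{and}\quad\frac{\phi(s)}s\le\frac{\phi(s_l)}{2s_l}.
\end{equation}
When there is no such $s$, we set $L=l+1$ and $s_L=m$. Then $2^{L-1}\le\phi(m)/\phi(1)\le m$.

For each $l<L$ there is an integer $s$ with $s\le s_{l+1}\le2s$ that violates~\eqref{eq:rule}: take $s=s_{l+1}-1$ if $l<L-1$, and $s=m$ if $l=L-1$. Therefore at least one of the inequalities
\[
\text{(a)}\quad\phi(s_{l+1})\le4\phi(s_l),\qquad\qquad\text{(b)}\quad\frac{\phi(s_l)}{s_l}\le4\,\frac{\phi(s_{l+1})}{s_{l+1}}
\]
holds. We put $(t_l,r_l)=(s_l,s_{l+1})$ if (a) holds, and $(t_l,r_l)=(s_{l+1},s_l)$ otherwise. We define $\nu_l=\sigma_{t_l}/s_l$.

Since $s_l\le t_l\le s_{l+1}$ and $t_lr_l=s_ls_{l+1}$, the monotonicity of $\sigma_s$ and of $\sigma_s/s$ gives~\eqref{eq:s1}. In both cases $\phi(s_l)\le\phi(r_l)\le4\phi(s_l)$, so~\eqref{eq:s2} follows from~\eqref{eq:rule}. In both cases we also have $\phi(r_l)\nu_l\le4\phi(t_l)\sigma_{t_l}/t_l$. The left hand side of~\eqref{eq:s3} is thus at most
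\[
8\sum_{l=0}^L\frac{\phi(s_l)}{s_l}\sigma_{s_l}(v)=8\int_0^\infty\sum_{l=0}^L\phi(s_l)\min\{1,r(t)/s_l\}\,dt,
\]
where $r(t)=|\{i:|v_i|>t\}|$. By~\eqref{eq:rule}, the terms with $l<L$ and $s_l\le r(t)$ sum to at most $2\phi(r(t))$. So do the terms with $l<L$ and $s_l>r(t)$. The term $l=L$ is at most $\phi(r(t))$. Now~\eqref{eq:s3} follows from~\eqref{eq:lorentz}.
\end{proof}

For $\tau\in(\frac14,\frac34)$ and $a\in\mathbb S^1$, let $W(a)$ be the representative of $a$ in $[\tau-1,\tau)$. We apply $W$ channel-wise, with the same $\tau$ for all channels. The method is stated as Algorithm~\ref{alg}. Its output is a lifting of $x$, because the sum telescopes modulo $\Z^m$.

\begin{algorithm}[ht]
\caption{Unwrapping of $\Sm$-valued data}\label{alg}
\begin{algorithmic}
\State \textbf{Input} a $\kappa$-divisible graph, data $x\colon V\to\Sm$, and the function $\phi$
\For{$l\gets0$ \textbf{to} $L-1$}
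\State Choose a partition $\mathcal P_l$ as in the definition of divisibility, for $\rho=8\,\nu_l(\delta(\cdot,\cdot))$
\State Choose one vertex in each part, and let $x^l_p$ be the value of $x$ at the chosen vertex of the part of $p$
\EndFor
\State Set $x^L\equiv0$ and draw $\tau$ uniformly from $(\frac14,\frac34)$
\State \Return $y_p=W(x_p-x_p^0)+\sum_{l=0}^{L-1}W(x_p^l-x_p^{l+1})$, $p\in V$
\end{algorithmic}
\end{algorithm}

On planar graphs the algorithm runs in polynomial time by Theorem~\ref{thm:kpr}. The output is a piecewise constant function of $\tau$ with at most $(L+1)m|V|$ break points. So the random choice can be replaced by trying all possibilities.

\subsection{Analysis of the algorithm}\label{sub:analysis}

\begin{theorem}\label{thm:lorentz}
Let $G$ be $\kappa$-divisible, and let $\|\cdot\|$ be a symmetric norm on $\R^m$ with fundamental function $\phi$. For every $x\colon V\to\Sm$, the lifting $y$ produced by Algorithm~\ref{alg} satisfies
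\[
\E\,\TV(y)\le16000\,\kappa\sum_{e\in E}c_e\,[\delta_e]_\phi .
\]
All entries of $y$ have modulus at most $2+\log_2m$.
\end{theorem}

\begin{proof}
The last claim holds since $y_p$ is a sum of $L+1$ values of $W$. For the first one we use two observations.

Let $a,b\in\mathbb S^1$, and let $\Delta$ be a representative of $a-b$ of smallest modulus. Then $W(a)-W(b)-\Delta\in\{-1,0,1\}$. This number vanishes unless $\tau$ lies on the arc from $b$ to $b+\Delta$. Hence
\begin{equation}\label{eq:prob}
\mathbb P\bigl(W(a)-W(b)\ne\Delta\bigr)\le2|\Delta|.
\end{equation}
Further, by~\eqref{eq:quasi}, a random vector $z\in\{-1,0,1\}^m$ satisfies
\begin{equation}\label{eq:supp}
\E\|z\|=\E\,\phi(|\supp z|)\le\phi(r_l)\bigl(1+\E|\supp z|/r_l\bigr).
\end{equation}

For $0\le l\le L$ and $p\in V$ we define
\[
w_p^l=W(x_p-x_p^l),\qquad B_p^l=\{i:\delta(x_p,x_p^l)_i>\tfrac18\}.
\]
The sets $B_p^l$ do not depend on $\tau$. For $l<L$ the choice of $\mathcal P_l$ gives $\nu_l(\delta(x_p,x_p^l))\le\frac18$, and so $|B_p^l|<s_l$ by~\eqref{eq:s1}. In particular, $B_p^0$ is empty. Trivially, $|B_p^L|\le s_L$. Since $[-\frac14,\frac14]\subset[\tau-1,\tau)$, we have $|w^l_{p,i}|\le\frac18$ for $i\notin B_p^l$.

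We first estimate the integer vectors
\[
z_p^l=W(x_p^l-x_p^{l+1})-(w_p^{l+1}-w_p^l),\qquad l<L.
\]
Both terms on the right have entries in $(-1,1)$, so $z_p^l\in\{-1,0,1\}^m$. If $i\notin B_p^l\cup B_p^{l+1}$, then $|w^{l+1}_{p,i}-w^l_{p,i}|\le\frac14$, and thus $z^l_{p,i}=0$. If $i\in B_p^{l+1}\setminus B_p^l$, we apply~\eqref{eq:prob} to the $i$th entries of $x_p-x_p^{l+1}$ and $x_p^l-x_p^{l+1}$, with $\Delta=w^l_{p,i}$. It shows that $z^l_{p,i}\ne0$ has probability at most $2\delta(x_p,x_p^l)_i$. By~\eqref{eq:s1},
\[
\E|\supp z_p^l|\le s_l+2\sigma_{s_{l+1}}\bigl(\delta(x_p,x_p^l)\bigr)\le s_l+\tfrac14r_l\le2r_l,
\]
and~\eqref{eq:supp} yields
\begin{equation}\label{eq:z}
\E\|z_p^l\|\le3\phi(r_l).
\end{equation}

Now we consider an edge $e=pq$. Let $l$ be the largest index such that $\mathcal P_l$ cuts $e$, and let $l=-1$ if there is none. By the definition of the $z_p^k$,
\[
y_p=w_p^{l+1}+\sum_{k=0}^{l}z_p^k+\sum_{k=l+1}^{L-1}W(x_p^k-x_p^{k+1}).
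\]
We have $x_p^k=x_q^k$ for all $k>l$, so the last sum is the same for $p$ and $q$. For the same reason, $w_p^{l+1}-w_q^{l+1}=\Delta+z$, where $\Delta$ is a channel-wise shortest representative of $x_p-x_q$ and $z\in\{-1,0,1\}^m$. Thus
\begin{equation}\label{eq:edge}
y_p-y_q=\Delta+z+\sum_{k=0}^{l}(z_p^k-z_q^k).
\end{equation}
For $i\notin B_p^{l+1}\cup B_q^{l+1}$ we have $|w^{l+1}_{p,i}-w^{l+1}_{q,i}|\le\frac14$, and so $z_i=0$. If $l=-1$, this means that $y_p-y_q=\Delta$. If $l\ge0$, then~\eqref{eq:prob} and~\eqref{eq:s1} give
\[
\E|\supp z|\le4\sigma_{s_{l+1}}(\delta_e)\le4r_l\nu_l(\delta_e).
\]
In this case we combine~\eqref{eq:edge} with~\eqref{eq:supp}, \eqref{eq:z} and~\eqref{eq:s2} to obtain
\[
\E\|y_p-y_q\|\le\|\delta_e\|+\phi(r_l)\bigl(1+4\nu_l(\delta_e)\bigr)+48\phi(r_l).
\]
Hence every edge satisfies
\[
\E\|y_p-y_q\|\le\|\delta_e\|+\sum_{l=0}^{L-1}\phi(r_l)\bigl(4\nu_l(\delta_e)+49\cdot\mathbf 1_{\{\mathcal P_l\text{ cuts }e\}}\bigr).
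\]
The edges cut by $\mathcal P_l$ have total weight at most $8\kappa\sum_ec_e\nu_l(\delta_e)$. We sum over the edges and use~\eqref{eq:s3}. This gives the assertion with the constant $1+40(4+392\kappa)\le16000\kappa$.
\end{proof}

\subsection{Optimality}\label{sub:lower}

The lower bound on grids uses an image in which every cell carries a vortex in a channel of its own. Its branch cuts have to connect all cells to the boundary. The estimate for their cost is a discrete form of the known fact that $\frac12$ is the critical exponent for branched transport in the plane, cf.~\cite{BCM}.

\begin{lemma}\label{lem:vortex}
Let $M\ge8$. There is an image $x$ on $\{1,\dots,M\}^2$ with $(M-1)^2$ channels such that, for the Euclidean norm,
\[
0<\TV(x)\le CM^2\sqrt{\log M},\qquad \TV(y)\ge cM^2\log M\quad\text{for every lifting $y$.}
\]
\end{lemma}

\begin{proof}
We index the channels by the centers $a$ of the unit cells of the grid and put $x_{p,a}=\arg(p-a)/(2\pi)$. Seen from $a$, an edge $e$ subtends an angle of at most $\min\{\pi/2,1/\operatorname{dist}(a,e)\}$. So $|\delta_e|^2\le\sum_a\operatorname{dist}(a,e)^{-2}\le C\log M$, which proves the bound on $\TV(x)$.

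Let $y$ be a lifting. We call $e=pq$ a \emph{jump} of channel $a$ if $y_{p,a}-y_{q,a}$ is not the shortest representative of $x_{p,a}-x_{q,a}$. If $e$ is a jump of $n_e$ channels, then $|y_p-y_q|\ge\frac12\sqrt{n_e}$.

In channel $a$, the shortest representatives have circulation $1$ around the cell $a$ and circulation $0$ around all other cells. The differences of $y$ have circulation $0$ around every cell. Hence the boundary of every set of cells containing $a$ includes a jump of channel $a$. It follows that the dual graph contains a simple path $\gamma_a$ from $a$ to the outer face which crosses only jumps of channel $a$.

For at least $M^2/9$ cells, the outer face is at least $M/4$ steps away. Let $r\in[1,M/4]$ be a power of two, and consider the first $r$ edges crossed by $\gamma_a$ for each of these cells. A given edge occurs for at most $(2r+1)^2\le9r^2$ cells. Therefore
\[
\sum_e\min\{n_e/r,\,9r\}\ge M^2/9 .
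\]
There are at least $\log_2(M/4)$ such $r$. Splitting the sum at $r=\sqrt n/3$ shows that $\sum_r\min\{n/r,9r\}\le12\sqrt n$ for every $n\ge0$. Thus $12\sum_e\sqrt{n_e}\ge\frac19M^2\log_2(M/4)$, which completes the proof.
\end{proof}

We can now prove the main result. Recall that $\Lambda_d(m,N)$ is the lifting constant of the grid $\{1,\dots,N\}^d$ for the Euclidean norm on $\R^m$.

\begin{theorem}\label{thm:main}
For all $d,N\ge2$ and $m\ge1$,
\[
c\sqrt{\log(1+\min\{m,N\})}\le\Lambda_d(m,N)\le C_d\sqrt{\log(1+\min\{m,N\})}.
\]
\end{theorem}

\begin{proof}
Theorems~\ref{thm:grid} and~\ref{thm:lorentz} together with~\eqref{eq:euclid} give $\Lambda_d(m,N)\le C_d\sqrt{1+\log m}$.

For the bound in terms of $N$, consider a channel in which all neighbor distances are less than $\frac14$. Its shortest representatives have circulation zero around every unit square, so it has a lifting that preserves all neighbor distances. It remains to lift the other channels. Let $m'$ be their number, assume $m'\ge1$, and let $\delta'_e$ be the restriction of $\delta_e$ to them. Then $m'/16\le\sum_e|\delta_e|^2\le\TV(x)^2$. We split the sum~\eqref{eq:lorentz} after the index $\lfloor m'/|E|^2\rfloor$. We bound the entries by $\frac12$ in the first part and use the Cauchy--Schwarz inequality in the second. This gives
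\[
[\delta'_e]_\phi\le\frac{\sqrt{m'}}{2|E|}+\sqrt{1+2\log|E|}\;|\delta_e| .
\]
Hence $\sum_e[\delta'_e]_\phi\le(2+\sqrt{1+2\log|E|})\TV(x)$. Since $|E|\le dN^d$, Theorem~\ref{thm:lorentz} completes the upper bound.

For the lower bound let $M=\min\{N,\lfloor\sqrt m\rfloor\}$. If $M<8$, the claim follows from $\Lambda_d(m,N)\ge1$. Otherwise we take the image of Lemma~\ref{lem:vortex}, add constant channels, and extend it by reflections to $\{1,\dots,N\}^2$. This square contains $\lfloor N/M\rfloor^2$ complete copies and is covered by at most four times as many. Finally, we extend the image constantly in the remaining $d-2$ directions. For every lifting, $\TV(y)/\TV(x)\ge c\sqrt{\log M}$, which implies the assertion.
\end{proof}

Next we show that Theorem~\ref{thm:lorentz} gives the right factor for every symmetric norm if all planar graphs are admitted. We use the duality between unwrapping and network flows, which for one channel is the basis of~\cite{Cos}. A \emph{flow} on a graph with oriented edges is a map $j\colon E\to\R^m$. Its \emph{divergence} at a vertex is the outflow minus the inflow.

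\begin{lemma}\label{lem:dual}
Let $H$ be a connected plane graph, and let $j$ be a flow on $H$ whose divergence lies in $\Z^m$ at every vertex. Then there is an $\Sm$-valued map $x$ on the dual graph with $\|\delta_e\|\le\|j(e)\|$ for all edges and all symmetric norms, and with the following property. For every lifting $y$ of $x$,
\[
j'(e)=j(e)-\bigl(y_{\mathrm{left}(e)}-y_{\mathrm{right}(e)}\bigr)
\]
is a $\Z^m$-valued flow with the same divergence as $j$.
\end{lemma}

\begin{proof}
On a spanning tree of $H$ there is an integer flow $j^0$ with the same divergence as $j$. In a plane graph, the flows without divergence are exactly the differences of functions on the faces. So $j(e)-j^0(e)=y^0_{\mathrm{left}(e)}-y^0_{\mathrm{right}(e)}$ for some $y^0$. Let $x=y^0\bmod\Z^m$. Then $j(e)$ is a representative of $x_{\mathrm{left}(e)}-x_{\mathrm{right}(e)}$, and all claims follow.
\end{proof}

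\begin{theorem}\label{thm:planar}
Let $\|\cdot\|$ be a symmetric norm on $\R^m$ with fundamental function $\phi$, and let $\Theta=\max_{v\ne0}[v]_\phi/\|v\|$. Then
\[
\Theta/64\le\sup_{G\text{ planar}}\Lambda(G,\|\cdot\|)\le C\,\Theta .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorems~\ref{thm:kpr} and~\ref{thm:lorentz}. For the lower bound, we rescale a maximizer and round its moduli down. This gives $K\ge1$ and $v\in\{0,2^{-1},\dots,2^{-K}\}^m\setminus\{0\}$ with $[v]_\phi\ge\frac12\Theta\|v\|$.

We use the diamond graphs, cf.~\cite{IW}. The graph $H_0$ is an edge between two \emph{poles}. The graph $H_{k+1}$ arises from a $4$-cycle by replacing each edge with a copy of $H_k$; its poles are two opposite vertices of the cycle. So $H_k$ is planar and has $4^k$ edges, and its poles have distance $2^k$. Splitting evenly at all branchings gives a unit flow between the poles which has modulus $2^{-k}$ on each edge.

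Let $H=H_{K+1}$ with unit weights. We put $j_i=0$ if $v_i=0$. If $v_i=2^{-k}$, we select one copy of $H_k$ in each of the $4^{K-k}$ copies of $H_{k+1}$. We let $j_i$ be the above unit flow on the selected copies, and zero elsewhere. Then $j$ has integer divergence and $\|j(e)\|\le\|v\|$. The map $x$ of Lemma~\ref{lem:dual} is not constant, since $j$ is not integer-valued. So $0<\TV(x)\le|E|\,\|v\|$.

Let $y$ be a lifting, and let $j'$ be the associated integer flow. If $v_i=2^{-k}$, the divergence of $j_i'$ is supported on poles of copies of $H_k$. These have mutual distance at least $2^k$. The divergence is nonzero at no fewer than $4^{K-k}$ of them, namely at the pole of each selected copy which is interior to its copy of $H_{k+1}$. From each such pole the support of $j'_i$ contains a path to another pole. The initial segments of $2^{k-1}$ edges of these paths are edge-disjoint. Hence $j_i'$ is nonzero on at least $4^{K-k}2^{k-1}=|E|v_i/8$ edges.

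Put $\bar\phi(0)=0$ and $\bar\phi(r)=\min_{1\le s\le m}\phi(s)(1+r/s)$ for $r\ge1$. This function is concave and nondecreasing, and $\phi\le\bar\phi\le2\phi$ by~\eqref{eq:quasi}. In particular, $[\cdot]_{\bar\phi}$ is a symmetric norm. If $\chi_e$ is the indicator vector of $\supp j'(e)$, then
\[
\sum_e\|j'(e)\|\ge\frac12\sum_e[\chi_e]_{\bar\phi}\ge\frac12\Bigl[\sum_e\chi_e\Bigr]_{\bar\phi}\ge\frac{|E|}{16}[v]_\phi\ge\frac{\Theta}{32}|E|\,\|v\| .
\]
Since $\TV(y)\ge\sum_e(\|j'(e)\|-\|j(e)\|)$, we get $\TV(y)/\TV(x)\ge\max\{1,\Theta/32-1\}\ge\Theta/64$.
\end{proof}

For the $\ell^p$ norm with fixed $1\le p<\infty$, H\"older's inequality and its equality case show that $\Theta$ has order $(\log 2m)^{1-1/p}$. For the maximum norm we have $\Theta=1$. In this case the lifting constant stays bounded as $m\to\infty$, on planar graphs and on grids of any fixed dimension, whereas the channel-wise bound is $2m$.

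\section{Applications}\label{sec:appl}

In this section we apply our results to inpainting and denoising models, to BV maps, to network design and to data in general manifolds. In the first two subsections the coupling is Euclidean.

\subsection{Inpainting and denoising of combined cyclic and linear space data}\label{sub:models}

We recall the models of~\cite{BW}. Let $\mathcal X=\Sm\times\R^n$ with the product distance $d_{\mathcal X}$. Let $\Omega_0$ be a two-dimensional grid, $\Omega\subset\Omega_0$ an inpainting region and $f\colon\Omega_0\setminus\Omega\to\mathcal X$ the data. The functional for noisy data is
\[
J(x;f)=\frac12\sum_{p\notin\Omega}d_{\mathcal X}(x_p,f_p)^2+\alpha\TV_1(x)+\beta\TV_2(x)+\gamma\TV_{1,1}(x).
\]
For noise-free data, the first term is replaced by the constraint $x=f$ outside $\Omega$. The term $\alpha\TV_1$ sums the horizontal, vertical and diagonal absolute first differences with weights $\alpha_1,\alpha_2,\alpha_3/\sqrt2,\alpha_4/\sqrt2$. The term $\beta\TV_2$ sums the horizontal and vertical absolute second differences with weights $\beta_1,\beta_2$, and $\gamma\TV_{1,1}$ sums the mixed ones with weight $\gamma$. All weights are nonnegative. By~\cite[Lemma~2.2]{BW}, each absolute difference is the Euclidean distance from $\Z^m\times\{0\}$ of the corresponding ordinary difference of any lifting.

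For a lifting $\tilde f$ of the data, let $\tilde J(\,\cdot\,;\tilde f)$ be the analogous convex functional on $\R^{m+n}$-valued images. We put
\[
J^*=\inf_xJ(x;f),\qquad\tilde J^*=\inf_{\tilde f}\inf_y\tilde J(y;\tilde f).
\]
Let $\underline a=\min\{\alpha_1,\alpha_2\}$, and let $\overline a$ be the largest of the seven parameters.

\begin{corollary}\label{cor:models}
Let $m\ge1$ and $\underline a>0$. For both models, all data and all inpainting regions,
\[
J^*\le\tilde J^*\le C\,(\overline a/\underline a)\sqrt{\log 2m}\;J^* .
\]
Conversely, for fixed parameters and all sufficiently large $m$ there is a denoising problem, i.e., an instance of the noisy model with $\Omega=\emptyset$, for which $\tilde J^*\ge c\,(\underline a/\overline a)\sqrt{\log m}\;J^*>0$.
\end{corollary}

\begin{proof}
Projecting $y$ to $\mathcal X$ does not increase any term, so $J^*\le\tilde J^*$. Each diagonal or second order difference is bounded by the sum of two adjacent horizontal or vertical first differences. Both in $\mathcal X$ and in $\R^{m+n}$, the regularizer thus lies between $\underline a\TV$ and $C\overline a\TV$, where $\TV$ now includes the linear components.

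Given $x$, we lift its cyclic components by Theorem~\ref{thm:lorentz} and keep the others. By~\eqref{eq:euclid} this gives $y$ with $\TV(y)\le C\sqrt{\log2m}\,\TV(x)$. Let $\tilde f_p$ be a lifting of $f_p$ nearest to $y_p$. Then the data terms of $x$ and $y$ agree, and $y$ satisfies the constraint whenever $x$ does. The upper bound follows.

For the converse, let $M=\lfloor\sqrt m\rfloor$, and let $f$ be the image of Lemma~\ref{lem:vortex} with all further components constant. Then $0<J^*\le J(f;f)\le C\overline aM^2\sqrt{\log M}$. Each pixel lies on at most four edges. Hence, for all $\tilde f$ and $y$,
\[
\tilde J(y;\tilde f)\ge\underline a\TV(\tilde f)+\sum_p\Bigl(\tfrac12|y_p-\tilde f_p|^2-4\underline a|y_p-\tilde f_p|\Bigr)\ge c\,\underline aM^2\log M-8\underline a^2M^2 .
\]
For large $m$ the first term dominates, which proves the claim.
\end{proof}

The lifted data in this proof are constructed from an image $x$. So the corollary measures what is lost by passing to a convex lifted problem. It does not provide a method for computing a global minimizer of $J$.

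\subsection{Maps of bounded variation}

In the continuous setting we regard $\Sm$ as the set of points of $\mathbb C^m$ whose entries have modulus one. The total variation $|Du|$ is taken with respect to the Frobenius norm.

\begin{theorem}\label{thm:bv}
Let $U$ be a bounded open box in $\R^d$, $d\ge2$, or any bounded open set in $\R^2$. For every $u\in BV(U;\Sm)$ there is $\theta\in BV(U;\R^m)$ with $u=(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_m})$ almost everywhere and
\[
|D\theta|(U)\le C_d\sqrt{\log2m}\;|Du|(U).
\]
If $U$ is a cube, then for every $m$ there is a nonconstant $u$ for which every such $\theta$ satisfies $|D\theta|(U)\ge c_d\sqrt{\log2m}\;|Du|(U)$.
\end{theorem}

\begin{proof}
For $h>0$ and $p\in\Z^d$ let $Q_p=h(p+(0,1)^d)$. For neighbors $p,q$ let $Q_{pq}$ be the interior of $\overline{Q_p\cup Q_q}$. If $Q_{pq}\subset U$, every vector-valued BV function $v$ satisfies the translation estimate
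\begin{equation}\label{eq:transl}
\int_{(0,1)^d}|v(h(p+\xi))-v(h(q+\xi))|\,d\xi\le h^{1-d}|Dv|(Q_{pq}).
\end{equation}
Each point lies in at most $2d$ of the sets $Q_{pq}$.

The set $V_h=\{p:\overline{Q_p}\subset U\}$ induces a grid or a planar graph. We sample $u$ at the points $h(p+\xi)$, $p\in V_h$, and divide the phases by $2\pi$ to obtain an image $x$. Let $u_h$ be the function which equals the sampled value of $u$ on each $Q_p$. Arcs and chords are comparable, so by~\eqref{eq:transl} the mean of $h^{d-1}\TV(x)$ over $\xi$ is at most $C_d|Du|(U)$. By the Poincar\'e inequality, the mean of $\sum_p\|u-u_h\|_{L^1(Q_p)}$ is $O(h)$. We choose $\xi$ such that both quantities are at most three times their means.

Let $y$ be a lifting of $x$ satisfying the bounds of Theorem~\ref{thm:lorentz}, and put $\theta_h=2\pi y_p$ on $Q_p$. These functions are bounded uniformly in $h$. On each open $U'\Subset U$ and for small $h$, their variation is at most $2\pi h^{d-1}\TV(y)\le C_d\sqrt{\log2m}\,|Du|(U)$. A subsequence converges in $L^1_{\mathrm{loc}}(U)$ as $h\to0$. Since $\theta_h$ lifts $u_h$, the limit $\theta$ lifts $u$. The bound follows by lower semicontinuity.

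For the lower bound, let $U=(0,1)^d$, $N=m+1$ and $h=1/N$. Let $x$ be a nonconstant image realizing the lower bound of Theorem~\ref{thm:main}, and let $u=e^{2\pi\mathrm ix_p}$ on the corresponding cubes. Then $|Du|(U)\le2\pi h^{d-1}\TV(x)$. For almost every $\xi$, the samples of $\theta/(2\pi)$ form a lifting of $x$. So~\eqref{eq:transl}, applied to $\theta$, gives the claim.
\end{proof}

\subsection{Network design in planar graphs}

The bundling of branch cuts is an instance of transport with economies of scale; see~\cite{MM,CL} for this connection. In the \emph{uniform buy-at-bulk problem} with unit demands, one is given a connected graph with edge costs $c_e\ge0$, terminal pairs $(a_i,b_i)$, $i=1,\dots,m$, which may be repeated, and a concave nondecreasing function $\phi$ on $\{0,\dots,m\}$ with $\phi(0)=0<\phi(1)$. One has to join each pair by a path such that $\sum_ec_e\phi(n_e)$ is minimal. Here $n_e$ is the number of paths using $e$.

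Tree embeddings give the approximation ratio $O(\log|V|)$~\cite{AA,FRT}, and a constant ratio is known if all pairs share one terminal~\cite{GMM}. For arbitrary pairs in general graphs, a constant ratio is impossible unless NP has randomized quasi-polynomial algorithms~\cite{And}. We have not found the following result for planar graphs in the literature.

\begin{corollary}\label{cor:bulk}
In planar graphs, the uniform buy-at-bulk problem with unit demands and rational input can be approximated in polynomial time within an absolute constant factor.
\end{corollary}

\begin{proof}
We minimize $\sum_ec_e[j(e)]_\phi$ over all real flows $j$ whose $i$th component sends one unit from $a_i$ to $b_i$. The norm $[\cdot]_\phi$ is a nonnegative combination of the norms $\sigma_s(v)=\min_{t\ge0}\bigl(st+\sum_i(|v_i|-t)_+\bigr)$. So this is a linear program of polynomial size. A system of simple paths gives a feasible flow with $[j(e)]_\phi=\phi(n_e)$. The minimum is therefore at most the optimal cost.

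We apply Lemma~\ref{lem:dual} to an optimal $j$. On the dual graph we run Algorithm~\ref{alg} for the norm $[\cdot]_\phi$, with the best $\tau$. By Theorem~\ref{thm:lorentz} and the triangle inequality, the resulting integer flow satisfies $\sum_ec_e[j'(e)]_\phi\le C\sum_ec_e[j(e)]_\phi$. The support of $j_i'$ contains a path from $a_i$ to $b_i$. For these paths, $\phi(n_e)\le\phi(|\supp j'(e)|)\le[j'(e)]_\phi$.
\end{proof}

\subsection{Data in general manifolds}

A simpler form of the algorithm needs no product structure. Let $\mathcal M$ be a closed connected Riemannian manifold which is not simply connected, and let $\sys\mathcal M$ be the length of its shortest noncontractible loop. We define $\TV$ by the geodesic distance $\rho$, both on $\mathcal M$ and on its universal cover. The following result is a discrete counterpart of the theorem of~\cite{CO} in which the dependence on $\mathcal M$ is explicit.

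\begin{theorem}\label{thm:manifold}
Let $G$ be $\kappa$-divisible and $L=\lceil\log_2(8\diam\mathcal M/\sys\mathcal M)\rceil$. Every $x\colon V\to\mathcal M$ has a lifting $y$ to the universal cover with $\TV(y)\le(1+12\kappa L)\TV(x)$.
\end{theorem}

\begin{proof}
Since $\sys\mathcal M\le2\diam\mathcal M$, we have $L\ge2$. Put $\varepsilon_l=2^{l-3}\sys\mathcal M$. For $l<L$, divisibility gives a partition with cut weight at most $\kappa\TV(x)/\varepsilon_l$, and a map $x^l$, constant on its parts, with $\rho(x_p,x_p^l)\le\varepsilon_l$. For $l=L$ this inequality holds with a constant map $x^L$.

Let $y^L$ be a constant lifting of $x^L$. Recursively, let $y_p^l$ be a lifting of $x_p^l$ nearest to $y_p^{l+1}$, chosen by a rule which depends only on these two points. Finally, let $y_p$ be a lifting of $x_p$ nearest to $y_p^0$. Then
\[
\rho(y_p,y_p^{l+1})\le\varepsilon_0+3\sum_{k=0}^l\varepsilon_k\le6\varepsilon_l .
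\]
If $l$ is the largest level at which $pq$ is cut, then $y_p^{l+1}=y_q^{l+1}$, and so $\rho(y_p,y_q)\le12\varepsilon_l$. If $pq$ is never cut, then $\rho(y_p,y_q)\le2\varepsilon_0=\frac14\sys\mathcal M$. Distinct liftings of $x_q$ have distance at least $\sys\mathcal M$, so in this case $\rho(y_p,y_q)=\rho(x_p,x_q)$. Summing over the edges completes the proof.
\end{proof}

For the torus $\Sm$ this theorem gives only $O(\log m)$. The improvement to $\sqrt{\log m}$ comes from changing the metric from level to level.

\section*{Discussion and Future Research}

The analysis of Bergmann and Weinmann~\cite{BW} gives an exact lifting under a density assumption on the data. The present results need no such assumption, and they determine the worst case loss up to a constant. Compared with the channel-wise use of~\cite{DI}, the dependence on the number of channels drops from $\sqrt m$ to $\sqrt{\log m}$. This improvement is asymptotic. We have not optimized the constants, and for the numbers of channels used in~\cite{BW} the bound $2\sqrt m$ is the smaller one.

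Several questions remain open. We claim polynomial running time only for planar graphs, and we do not know the optimal dependence of $C_d$ on $d$. For couplings other than the Euclidean one, our lower bound uses general planar graphs, and the lifting constant of grids may be smaller than $\Theta$. Finally, for flat tori defined by arbitrary lattices, we do not know whether the logarithm in Theorem~\ref{thm:manifold} can be replaced by its square root.

\end{document}
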